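\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{ruled}
{\begin{figure}[H]\noindent\rule{\textwidth}{.5pt}}
{\vspace{-.1in}\noindent\rule{\textwidth}{.5pt}\end{figure}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Count}{\mathtt{Count}}
\newcommand{\Label}{\mathtt{Label}}
\newcommand{\Enc}{\mathtt{Encode}}
\newcommand{\Dec}{\mathtt{Decode}}
\newcommand{\Sparse}{\mathtt{LabelHistogram}}
\newcommand{\Compact}{\mathtt{PolyHistogram}}

\title{Pure Differentially Private Histograms on Finite Computers:\\ A Short Proof}
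\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcer and Vadhan (ITCS 2018 and J.\ Privacy \& Confidentiality 2019) showed that a sparse histogram over an exponentially large data universe can be released with pure differential privacy, in strict polynomial time on a discrete machine, with asymptotically optimal simultaneous error. Their proof approximately samples order statistics and then repairs the privacy lost in the approximation. A later proof by Kerschbaum, Lee and Wu (PODS 2026) pads a thresholded histogram and establishes privacy by a case analysis.

We give a short, self-contained proof. Each nonempty bin nominates one label by randomized response, with a bias that grows with its count and vanishes at count zero. Uniformly random labels bring the number of nominations up to the number of rows. Deleting a row then changes the distribution of a single independent draw by a small factor. We recover the theorem with its original constants and sparsity, in nearly linear time. The same viewpoint shortens the proof of Balcer and Vadhan's companion theorem on compact histograms with optimal per-query error.
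\end{abstract}

\section{Introduction}\label{sec:intro}

{\em Differential privacy} \cite{DwMcNiSm06} is a statement about the exact output distribution of an algorithm, so it can be lost in implementation. Mironov \cite{Mironov12} showed that floating-point rounding can destroy it, and a sampler with unbounded running time can leak its coins to anyone holding a clock. Balcer and Vadhan \cite{BaVa19} therefore asked for private algorithms that use only discrete operations and halt in polynomial time on {\em every} execution. We are concerned with the pure form of the guarantee.

\begin{definition}[\cite{DwMcNiSm06}]
A randomized algorithm $\cM$ on $\cX^n$ with a finite range is {\bf $(\eps,0)$-differentially private} if $\Pr[\cM(D)=h]\le e^\eps\cdot\Pr[\cM(D')=h]$ for all outputs $h$ and all datasets $D,D'$ that differ in one row.
\end{definition}

The task studied in \cite{BaVa19} is to release an estimate $h_x$ of the number $c_x$ of rows equal to $x$, for every $x\in\cX$. The benchmark is the Laplace Mechanism \cite{DwMcNiSm06}, which has two guarantees.

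\begin{description}
\item[Per-Query Error:] Any one estimate is likely to be within $O(1/\eps)$ of the truth.
\item[Simultaneous Error:] All estimates together are likely to be within $O(\log(|\cX|)/\eps)$ of the truth.
\end{description}

Both that mechanism and its discrete counterpart, the Geometric Mechanism \cite{GhRoSu12}, visit all $|\cX|$ bins, whereas the input has only $n\log|\cX|$ bits. Visiting just the nonempty bins and suppressing small noisy counts \cite{KoKeMiNt09,BuNiSt16} gives up pure privacy, since a bin of count one may be released and a bin of count zero never is. Cormode, Procopiuc, Srivastava and Tran \cite{CoPrSrTr12} also sample the empty bins that would have passed the threshold, but their output is short only in expectation.

The main theorem of Balcer and Vadhan \cite[Thms.\ 1.4 and 6.11]{BaVa19} achieves pure privacy in strict polynomial time. They simulate the largest noisy counts of the dense mechanism. This involves reducing discrete order statistics to binomial variables, approximating the binomials by rounded convolutions to within a statistical distance exponentially small in $n$, and mixing in a random histogram to restore pure privacy. The running time is nearly quadratic in $n$. We reprove their theorem in the following form.

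\begin{theorem}[Sparse Histograms, informal statement of Thm.\ \ref{thm:sparse}]\label{thm:intro sparse}
Given $n$, a finite universe $\cX$ and $\eps\in(0,1]$, a histogram with at most $n$ nonzero counts can be released under $(\eps,0)$-differential privacy with:
\begin{itemize}
\item Per-query error $O(1/\eps)$ whenever the true count exceeds a threshold of $O(\log(|\cX|)/\eps)$.
\item Simultaneous error $O(\log(|\cX|)/\eps)$.
\item Running time $\tO(n\cdot\log(|\cX|/\eps))$ on every execution.
\end{itemize}
\end{theorem}

The closest earlier work, and the simplest previous proof that we know, is by Kerschbaum, Lee and Wu \cite{KeLeWu26}, who first removed the quadratic dependence on $n$. They select the nonempty bins whose noisy counts pass a threshold, pad the selection to a fixed size by sampling unselected bins without replacement, and release fresh noisy counts for the resulting set. The padding depends on which bins were selected. Privacy of the set is proved by a case analysis, which they identify as the most delicate part of their argument. For noise, they approximate the discrete Laplace distribution by the alias method and apply the mixing lemma of \cite{BaVa19}.

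We keep their outline of selecting, padding and measuring afresh, but we make selecting and padding the {\em same} operation. A bin $x$ of count $c$ nominates one label from $\cX$, giving weight about $e^{\eps c/4}$ to $x$ and weight $1$ to every other label. We pad with independent uniform labels until there are $n$ nominations, and we allow repetitions. A uniform label is exactly what a bin of count zero would nominate, {\em whichever bin it is}. So a bin that becomes empty can be regarded as one of the padding draws, and the step from count one to count zero is like any other step. Deleting a row changes one of $n$ independent draws by a factor of at most $e^{\eps/4}$. This is the entire privacy argument for the selection.

Nor do we approximate an ideal real-valued mechanism. Labels and noise are both defined by one increasing sequence of integer weights and are sampled exactly. The proof of Theorem \ref{thm:intro sparse} thus has no order statistics, sampling without replacement, statistical distance estimates or mixing lemma. Our time bound does hide logarithmic factors. We do not recover the $O(n)$ bound that \cite{KeLeWu26} obtain when data elements fit in a constant number of machine words.

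The individual ingredients are familiar. A nomination is randomized response \cite{Warner65} over $\cX$, or equivalently an instance of the exponential mechanism \cite{McTa07}. Uniform messages serve as cover in the privacy blanket of Balle, Bell, Gasc\'on and Nissim \cite{BaBeGaNi19}. Desfontaines, Voss, Gipson and Mandayam \cite{DeVoGiMa22} replace noisy thresholds by count-dependent selection probabilities under approximate privacy. Our noise is a variant of the Geometric Mechanism, with a flat tail that plays the role of the uniform mixture in \cite{BaVa19}.

Balcer and Vadhan also show that sparse histograms cannot have optimal per-query error on small counts, a lower bound that we do not revisit. Their second algorithm \cite[Thms.\ 1.6 and 8.6]{BaVa19} gets around it by releasing a short description of a dense histogram. We reprove that result as well.

\begin{theorem}[Compact Histograms, informal statement of Thm.\ \ref{thm:compact}]
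Given $n$, a finite universe $\cX$ and $\eps\in(0,1]$, a description of a histogram can be released under $(\eps,0)$-differential privacy with:
\begin{itemize}
\item Per-query error $O(1/\eps)$ on all bins.
\item Simultaneous error $O(\log(|\cX|)/\eps)$.
\item Time $\tO(n\cdot\log(|\cX|/\eps))$ on every execution, both to build the description and to read a count.
\end{itemize}
\end{theorem}

The construction here, interpolation of a random polynomial, is theirs. What we add is a shorter analysis, again by treating an empty bin as a uniform padding draw, and a running time logarithmic rather than linear in $1/\eps$.

\section{Preliminaries}\label{sec:pre}

As in \cite{BaVa19}, we write $\N=\{0,1,\ldots\}$, $[n]=\{0,\ldots,n\}$ and $[n]_+=\{1,\ldots,n\}$. We fix the number of rows $n\ge1$, the universe $\cX=[m]_+$ with $m\ge2$, and parameters $\eps,\beta_0$ that are reciprocals of positive integers. (Any other $\eps\in(0,1]$ can be replaced by $1/\lceil1/\eps\rceil\ge\eps/2$.)

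\subsection{Differential Privacy}

Datasets that differ in one row are {\bf neighbors}. For random variables with finite range, write $Y\approx_\theta Z$ if
\[
e^{-\theta}\cdot\Pr[Z=y]\le\Pr[Y=y]\le e^{\theta}\cdot\Pr[Z=y]\qquad\text{for all }y.
\]
So privacy means that $\cM(D)\approx_\eps\cM(D')$ for all neighbors $D,D'$. We use three standard rules, each obtained by summing or multiplying these inequalities. Suppose that $Y\approx_\theta Z$.
\begin{enumerate}
\item (Post-processing) $f(Y)\approx_\theta f(Z)$ for every randomized map $f$.
\item (Chaining) If $Z\approx_{\theta'}Z'$, then $Y\approx_{\theta+\theta'}Z'$.
\item (Composition) If $(Y'\mid Y=y)\approx_{\theta'}(Z'\mid Z=y)$ for all $y$ in the common support of $Y$ and $Z$, then $(Y,Y')\approx_{\theta+\theta'}(Z,Z')$.
\end{enumerate}

\subsection{Histograms}

Let $c_x=c_x(D)$ be the number of rows of $D$ equal to $x$, and let $h_x$ be the released estimate. A sparse histogram is a list of pairs $(x,h_x)$, with $h_x=0$ for unlisted $x$.

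\begin{definition}
An algorithm has {\bf $(a,\beta)$-per-query accuracy} if $\Pr[|h_x-c_x|>a]\le\beta$ for all $D$ and $x$. It has this accuracy {\bf on counts larger than $t$} if the bound holds whenever $c_x>t$. It has {\bf $(a,\beta)$-simultaneous accuracy} if $\Pr[\max_x|h_x-c_x|>a]\le\beta$ for all $D$.
\end{definition}

All of our error bounds are expressed through the function
\[
\alpha(\eta)=\left\lceil\frac{9}{2\eps}\ln\frac1\eta\right\rceil.
\]

\subsection{Model of Computation}

We use the model of \cite[Section 2.4]{BaVa19}. It is a word RAM that can request a uniform element of $[d]_+$ for any positive integer $d$. Arithmetic on $k$-bit integers costs $\tO(k)$. All time bounds hold for every input and every outcome of the random choices. Separate calls to a randomized subroutine use independent randomness.

\section{Counting Queries}\label{sec:count}

In this section we define the weights used throughout the paper and apply them to release a single count.

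\subsection{Integer Weights}

Let
\[
r=1+\frac\eps4,\qquad
\gamma=\left(\frac{\beta_0}{2m}\right)^2,\qquad
T=\min\left\{2n,\ \frac5\eps\left\lceil\log_2\frac n\gamma\right\rceil\right\},\qquad
L=\log_2\frac{nm}{\eps\beta_0}.
\]
Define integers $w_0,\ldots,w_T$ by $w_0=32/\eps^2$ and $w_{j+1}=\lceil r\cdot w_j\rceil$. Then
\begin{equation}\label{eq:ratio}
r\le\frac{w_{j+1}}{w_j}\le1+\frac\eps4+\frac{\eps^2}{32}\le e^{\eps/4}.
\end{equation}
The upper bound will give privacy and the lower bound will give accuracy. Since $T\le2n$ and $\eps T=O(L)$, the weights have $O(L)$ bits each and can all be computed in time $\tO(nL)$.

The inequality $\ln(1+z)\ge2z/(2+z)$ for $z\ge0$ gives $\ln r\ge2\eps/9$. Hence
\begin{equation}\label{eq:cap}
T=2n\qquad\text{or}\qquad r^{-T}\le\gamma/n.
\end{equation}
For the same reason, the non-increasing function $\rho(a)=\max\{r^{-a},\gamma\}$ satisfies
\begin{equation}\label{eq:rho}
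\rho(\alpha(\eta))\le\eta\quad\text{and}\quad\rho(2\alpha(\eta))\le\eta^2
\qquad\text{for }\frac{\beta_0}{2m}\le\eta\le1.
\end{equation}

\subsection{A Geometric Mechanism with a Flat Tail}

\begin{ruled}
\begin{algorithm}
$\Count(c)$ for $c\in[n]$
\begin{enumerate}[leftmargin=.3in]
\item Draw $z\in\{-T,\ldots,n+T\}$ with probability proportional to $w_{\max\{T-|z-c|,\,0\}}$.
\item Return the element of $[n]$ nearest to $z$.
\end{enumerate}
\end{algorithm}
\end{ruled}

For every $c\in[n]$, the range of $z$ consists of the whole window $\{c-T,\ldots,c+T\}$ and $n$ further points of weight $w_0$. The total weight is therefore
\[
W=n\cdot w_0+\sum_{j=-T}^{T}w_{T-|j|},
\]
which does not depend on $c$.

\begin{lemma}\label{lem:count}
The algorithm $\Count$ satisfies:
\begin{enumerate}[label=\roman*.]
\item $\Count(c)\approx_{\eps/4}\Count(c-1)$ for all $c\in[n]_+$.
\item $\Pr[|\Count(c)-c|>a]\le2\rho(a)$ for all $c\in[n]$ and $a\in\N$.
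\item After preprocessing in time $\tO(nL)$, each call takes time $O(L\log(2n))$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of {\it i}]
The index of each weight changes by at most one, and the total stays $W$. Apply \eqref{eq:ratio} and post-processing.
\end{proof}

\begin{proof}[Proof of {\it ii}]
The error never exceeds $n$, so assume $a<n$. Step 2 cannot increase the distance to $c$, so it suffices to bound $\Pr[|z-c|>a]$.

Move each point with $a<|z-c|\le T$ by $a$ steps toward $c$. This map is injective and multiplies weights by at least $r^a$. So these points have total probability at most $r^{-a}\le\rho(a)$.

The points with $|z-c|>T$ have total probability $nw_0/W$. If $T=2n$, then $W\ge w_{n+1}+\cdots+w_{2n}\ge nr^nw_0$. Otherwise $W\ge r^Tw_0\ge nw_0/\gamma$ by \eqref{eq:cap}. In both cases $nw_0/W\le\rho(a)$.
\end{proof}

\begin{proof}[Proof of {\it iii}]
Tabulate the partial sums of the weights for $c=0$. There are at most $5n+1$ of them, each with $O(L)$ bits. To sample $z$, locate a uniform element of $[W]_+$ in this table by binary search, and shift the resulting point cyclically by $c$ places within $\{-T,\ldots,n+T\}$.
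\end{proof}

\section{Sparse Histograms}\label{sec:sparse}

In this section we prove the main theorem. We privately choose at most $n$ bins, likely to include all the heavy ones, and apply $\Count$ to each.

\subsection{Nominating a Label}

\begin{ruled}
\begin{algorithm}
$\Label(x,c)$ for $x\in\cX$ and $c\in[n]$
\begin{enumerate}[leftmargin=.3in]
\item Give weight $w_{\min\{c,T\}}$ to $x$ and weight $w_0$ to every other element of $\cX$.
\item Return an element of $\cX$ with probability proportional to its weight.
\end{enumerate}
\end{algorithm}
\end{ruled}

\begin{lemma}\label{lem:label}
For every $x\in\cX$:
\begin{enumerate}[label=\roman*.]
\item $\Label(x,0)$ is uniform on $\cX$, and $\Label(x,c)\approx_{\eps/4}\Label(x,c-1)$ for all $c\in[n]_+$.
\item $\Pr[\Label(x,c)\ne x]\le m\cdot\rho(c)$ for all $c\in[n]$.
\item Given the weights, each call takes time $\tO(L)$.
\end{enumerate}
\end{lemma}

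\begin{proof}[Proof of {\it i}]
At $c=0$ all weights are equal. By \eqref{eq:ratio}, going from $c-1$ to $c$ multiplies each weight, and hence also their sum, by a factor in $[1,e^{\eps/4}]$. So each probability is multiplied by a factor in $[e^{-\eps/4},e^{\eps/4}]$.
\end{proof}

\begin{proof}[Proof of {\it ii}]
The probability is at most $mw_0/w_{\min\{c,T\}}\le m\cdot r^{-\min\{c,T\}}$. If $c>T$, then $T\ne2n$, and $r^{-T}\le\gamma$ by \eqref{eq:cap}.
\end{proof}

\begin{proof}[Proof of {\it iii}]
Draw $u$ uniformly from $[(m-1)w_0+w_{\min\{c,T\}}]_+$. Return $\lceil u/w_0\rceil$ if $u\le mw_0$, and return $x$ otherwise.
\end{proof}

\subsection{The Algorithm}

\begin{ruled}
\begin{algorithm}
$\Sparse(D)$ for $D\in\cX^n$
\begin{enumerate}[leftmargin=.3in]
\item For each distinct $x$ that occurs in $D$, draw $\Label(x,c_x)$.
\item Draw independent uniform labels from $\cX$ until $n$ draws have been made in all. Let $S$ be the set of labels drawn in Steps 1 and 2.
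\item For each $y\in S$, in increasing order, release $(y,\Count(c_y))$.
\end{enumerate}
\end{algorithm}
\end{ruled}

\begin{theorem}\label{thm:sparse}
$\Sparse$ releases at most $n$ bins, with counts in $[n]$. Moreover:
\begin{enumerate}[label=\roman*.]
\item It is $(\eps,0)$-differentially private.
\item For all $\beta\in[\beta_0,1]$, it has $(a,\beta)$-per-query accuracy on counts larger than $t$, where
\[
a=\left\lceil\frac9{2\eps}\ln\frac4\beta\right\rceil
\qquad\text{and}\qquad
t=\left\lceil\frac9{2\eps}\ln\frac{2m}\beta\right\rceil.
\]
\item For all $\beta\in[\beta_0,1]$, it has $(2t,\beta)$-simultaneous accuracy, with $t$ as above.
\item Its running time is $\tO\big(n\cdot\log(m/(\eps\beta_0))\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of {\it i}]
Let $D,D'$ be neighbors and let $D^-$ consist of their $n-1$ common rows. Write $S(\cdot)$ for the set produced by Steps 1 and 2. These steps can also be run on $D^-$, with the same weights and still with $n$ draws in all.

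Let $x$ be the row deleted from $D$ and let $c=c_x(D)$. Take the $n$ independent draws that produce $S(D)$, and replace $\Label(x,c)$ by $\Label(x,c-1)$. The resulting set is distributed as $S(D^-)$. This holds even if $c=1$, because the uniform draw $\Label(x,0)$ is then the one extra padding draw that $D^-$ needs. By Lemma \ref{lem:label} Part {\it i}, and the same argument for $D'$,
\[
S(D)\approx_{\eps/4}S(D^-)\approx_{\eps/4}S(D').
\]
Now condition on the value of $S$. The calls in Step 3 are independent, and at most two of their arguments differ between $D$ and $D'$, each by one. By Lemma \ref{lem:count} Part {\it i}, the two conditional output distributions are related by $\approx_{\eps/2}$. Composition gives a total of $\eps$.
\end{proof}

\begin{proof}[Proof of {\it ii}-{\it iii}]
Fix $x\in\cX$. Conditioned on $x\in S$, the estimate $h_x$ is distributed as $\Count(c_x)$. If $x\notin S$, the error is $c_x$, and for $c_x>0$ this requires that $x$ did not nominate itself. By Part {\it ii} of Lemmas \ref{lem:count} and \ref{lem:label}, for all $b\in\N$,
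\[
\Pr[|h_x-c_x|>b]\le2\rho(b)+
\begin{cases}
m\cdot\rho(c_x)&\text{if }c_x>b,\\
0&\text{otherwise.}
\end{cases}
\]
We apply \eqref{eq:rho}, noting that $a=\alpha(\beta/4)$ and $t=\alpha(\beta/(2m))$. For $b=a$ and $c_x>t$, the bound is at most $\beta/2+\beta/2$, which proves Part {\it ii}. For $b=2t$ and any $x$, it is at most $(m+2)\cdot(\beta/(2m))^2\le\beta/m$. A union bound over $\cX$ proves Part {\it iii}.
\end{proof}

\begin{proof}[Proof of {\it iv}]
Sorting the rows, sorting the labels and looking up the true counts take time $\tO(n\log m)$. The preprocessing, the $n$ draws and the at most $n$ calls to $\Count$ take time $\tO(nL)$, by Part {\it iii} of Lemmas \ref{lem:count} and \ref{lem:label}.
\end{proof}

Figure \ref{fig:sparse} shows that Theorem \ref{thm:sparse} implies the original statement, including its constants. The parameters $\beta_0$ and $\gamma$ are needed only for the nearly linear running time. With $T=2n$ and $\gamma=0$, the same proof gives accuracy for all $\beta\in(0,1]$ in time $\tO(\eps n^2+n\log(m/\eps))$, which is already within the original bound.

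\begin{figure}[H]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
&\cite[Thm.\ 6.11]{BaVa19}&Theorem \ref{thm:sparse}\\
\hline
Nonzero counts&at most $n$&at most $n$\\
Per-query error&$\alpha(\beta/4)$&$\alpha(\beta/4)$\\
\quad on counts larger than&$2\alpha(\beta/(4m))$&$\alpha(\beta/(2m))$\\
Simultaneous error&$2\alpha(\beta/(2m))$&$2\alpha(\beta/(2m))$\\
Running time&$\tO\big(n^2\log^2m+n^2\log\frac1\eps+n\log m\log\frac1{\eps\beta_0}\big)$&$\tO\big(n\log\frac m{\eps\beta_0}\big)$
\end{tabular}
\caption{Sparse histograms under $(\eps,0)$-differential privacy, for failure probability $\beta\ge\beta_0$.}
\label{fig:sparse}
\end{figure}

\section{Per-Query Accuracy on All Bins via Compact Representations}\label{sec:compact}

In this section each bin contributes a field element in place of a label. As before, an empty bin contributes a uniform one. Following \cite{BaVa19}, we release the polynomial that takes these values.

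We need two textbook facts.
\begin{itemize}
\item For every $\ell\in\N$, the polynomial $z^{2\cdot3^\ell}+z^{3^\ell}+1$ is irreducible over $\F_2$ \cite{Lint99}. In the resulting field of size $Q=2^{2\cdot3^\ell}$, arithmetic takes time $\tO(\log Q)$ \cite[Cor.\ 11.11]{vzGaGe13}.
\item The unique polynomial of degree at most $n$ with given values at $n+1$ distinct points can be computed in $\tO(n)$ field operations \cite[Cor.\ 10.12]{vzGaGe13}.
\end{itemize}
Let $\F$ be the smallest of these fields with $Q\ge\max\{m,W\}$. Then $n<Q\le\max\{m,W\}^3$, so $\log Q=O(L)$. We identify $\F$ with $[Q]_+\supseteq\cX$ through binary expansions, and put $c_x=0$ for $x\in\F\setminus\cX$.

\subsection{Encoding a Count}

Let $b_v=\lceil Q\cdot\Pr[\Count(0)\le v]\rceil$, so that $b_{-1}=0$ and $b_n=Q$. The intervals $I_v=\{b_{v-1}+1,\ldots,b_v\}$ for $v\in[n]$ partition $\F$. Let $\Dec(u)$ be the index of the interval that contains $u$.

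\begin{ruled}
\begin{algorithm}
$\Enc(c)$ for $c\in[n]$
\begin{enumerate}[leftmargin=.3in]
\item If $c=0$, return a uniform element of $\F$.
\item Otherwise, draw $v=\Count(c)$ and return a uniform element of $I_v$.
\end{enumerate}
\end{algorithm}
\end{ruled}

\begin{lemma}\label{lem:encode}
Every interval $I_v$ is nonempty, and:
\begin{enumerate}[label=\roman*.]
\item $\Enc(c)\approx_{\eps/2}\Enc(c-1)$ for all $c\in[n]_+$.
\item $\Pr[|\Dec(\Enc(c))-c|>a]\le2\rho(a)$ for all $c\in[n]$ and $a\in\N$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of {\it i}]
The length $|I_v|$ differs by less than one from $Q\cdot\Pr[\Count(0)=v]$, which is at least $Qw_0/W\ge32/\eps^2$. So $I_v$ is nonempty, and the ratio of these two quantities lies in $[1-\eps^2/32,1+\eps^2/32]\subseteq[e^{-\eps/4},e^{\eps/4}]$.

Let $V_c=\Dec(\Enc(c))$. We have just shown that $V_0\approx_{\eps/4}\Count(0)$, and $V_c$ is distributed as $\Count(c)$ for $c\ge1$. By Lemma \ref{lem:count} Part {\it i}, $V_c\approx_{\eps/2}V_{c-1}$. For every $c$, including zero, $\Enc(c)$ is uniform on $I_v$ conditioned on $V_c=v$. The claim follows by post-processing.
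\end{proof}

\begin{proof}[Proof of {\it ii}]
For $c\ge1$ this is Lemma \ref{lem:count} Part {\it ii}. The same bound holds for $c=0$, since $\Pr[V_0\le a]=b_a/Q\ge\Pr[\Count(0)\le a]$.
\end{proof}

\subsection{The Algorithm}

\begin{ruled}
\begin{algorithm}
$\Compact(D)$ for $D\in\cX^n$
\begin{enumerate}[leftmargin=.3in]
\item Extend $A=\{x:c_x>0\}$ to a set $B\subseteq\F$ of size $n+1$ by adding the smallest unused elements.
\item For each $x\in B$, draw $u_x=\Enc(c_x)$.
\item Release the coefficients of the polynomial $p$ of degree at most $n$ with $p(x)=u_x$ for all $x\in B$. It represents the histogram $h_x=\Dec(p(x))$.
\end{enumerate}
\end{algorithm}
\end{ruled}

\begin{theorem}\label{thm:compact}
$\Compact$ satisfies:
\begin{enumerate}[label=\roman*.]
\item It is $(\eps,0)$-differentially private.
\item For all $\beta\in[\beta_0/m,1]$, it has $(\alpha(\beta/2),\beta)$-per-query accuracy.
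\item For all $\beta\in[\beta_0,1]$, it has $(\alpha(\beta/(2m)),\beta)$-simultaneous accuracy.
\item Its running time, and the time to compute any $h_x$ from its output, are $\tO\big(n\cdot\log(m/(\eps\beta_0))\big)$.
\end{enumerate}
\end{theorem}

This implies \cite[Thm.\ 8.6]{BaVa19}, which has the same ranges of $\beta$, the constant $5$ in place of our $9/2$, and time bounds of $\tO((n/\eps)\cdot\log(m/\beta_0))$.

\begin{proof}[Proof of {\it i}]
We first show that every set $B\supseteq A$ of size $n+1$ gives the same distribution of $p$. Condition on $(u_x)_{x\in A}$. The values on $B\setminus A$ are independent and uniform. Interpolation maps them bijectively to the polynomials of degree at most $n$ that take the given values on $A$. So $p$ is uniform on this set of polynomials, which does not depend on $B$.

Two neighbors together contain at most $n+1$ distinct elements, so we may analyze both with the same $B$. At most two of the independent draws in Step 2 then have different arguments, each by one. Apply Lemma \ref{lem:encode} Part {\it i}, composition and post-processing.
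\end{proof}

\begin{proof}[Proof of {\it ii}-{\it iii}]
Fix $x\in\cX$. Since $|A|\le n$, we may take $B$ to contain $x$. Hence $h_x$ is distributed as $\Dec(\Enc(c_x))$, and Part {\it ii} follows from Lemma \ref{lem:encode} Part {\it ii} and \eqref{eq:rho}. For Part {\it iii}, use Part {\it ii} with $\beta/m$ and take a union bound.
\end{proof}

\begin{proof}[Proof of {\it iv}]
The endpoints $b_0,\ldots,b_n$ do not depend on the data. They can be computed in time $\tO(nL)$ from the partial sums in the proof of Lemma \ref{lem:count}. Sorting, the $n+1$ calls to $\Enc$ and interpolation also take time $\tO(nL)$. To read $h_x$, compute the endpoints, evaluate $p(x)$ by Horner's rule and find its interval, again in time $\tO(nL)$.
\end{proof}

\end{document}
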